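# Semistability of Weakly Contracting Systems with Nearly Constant Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when semistability passes from a system with constant delays to systems with nearby time-varying delays, without assuming that the latter are Lyapunov stable. We consider globally Lipschitz systems that have an equilibrium and whose constant-delay limiting system is weakly contracting, that is, nonexpansive in a suitable norm. Suppose that the limiting system has bounded turning, which means that its trajectories form no nearly closed loops. We show that the system is then globally semistable, with solutions of finite length, for all bounded measurable delays that are eventually close enough to the constant ones. When the limiting system is delay-free, bounded turning is also necessary for every delayed implementation to have such a margin. The condition holds automatically for delay-free systems that are weakly contracting in a polyhedral norm or an $\ell^p$ norm with $p\ne2$, and for three classes of networks with constant delays of any size. It can fail for $p=2$. The proofs rest on a new length inequality for perturbed orbits of nonexpansive maps.

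## I. Introduction

Consensus protocols, compartmental models and distributed fixed point algorithms usually have a continuum of equilibria. The appropriate stability notion for them is semistability: each equilibrium is Lyapunov stable, and each solution tends to an equilibrium that depends on its initial data. No force restores a displacement along the equilibrium set. The small errors caused by fluctuating delays can therefore accumulate.

For constant delays, semistability of a large class of networks was established in [2]. Hui [1] treated time-varying delays by the method of limiting equations [3]. His main theorem deduces semistability from that of a constant-delay limiting system, *provided that the time-varying system is already known to be Lyapunov stable*. As he points out, this hypothesis is hard to check with Krasovskii functionals when the delays are not differentiable, and it remains an assumption in his theorem on nonlinear networks. He relates the question to Cooke's work on linear equations with nearly constant lags [4].

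Two standard arguments can supply the missing stability. Perturbation estimates apply when the limiting system decays exponentially [5]. Maximum principles apply to averaging protocols [6], [7] and to iterations that are nonexpansive in the maximum norm [8], and they allow arbitrary bounded communication delays. Neither argument applies directly to the protocol
$$\dot x_i(t)=\sum_{j\ne i}\psi_{ij}\big(x_j(t-\tau_{ij}(t))-x_i(t-\theta_{ij}(t))\big)\tag{1}$$
with nondecreasing couplings $\psi_{ij}$. Flat couplings rule out exponential decay, and the delays $\theta_{ij}$ destroy the maximum principle. The same difficulty arises for networks that are nonexpansive in $\ell^p$ with $p<\infty$. The limit sets of weakly contracting differential equations are studied in [9], [10], but a description of limit sets does not bound the accumulated effect of delay errors.

In this paper, we remove the a priori stability hypothesis for globally Lipschitz systems that have an equilibrium and whose limiting system is weakly contracting with *bounded turning*. Both conditions concern only the constant-delay system. No rate of decay is assumed, and the delays need not converge. It suffices that they eventually stay within a fixed positive margin of the constant delays (Theorem 3.2). For weakly contracting delay-free limiting systems the criterion is exact, and it is equivalent to the existence of a Lipschitz Lyapunov function of the arc-length type introduced by Bhat and Bernstein [11] (Theorem 3.3). We then show that the geometry of the norm often forces bounded turning (Theorem 3.4). In particular, for delay-free limiting systems, $p=2$ is the only exponent for which weak contraction in $\ell^p$ fails to guarantee a delay margin. To our knowledge, even the finite length of the unperturbed trajectories is new in this generality.

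The closest geometric results concern self-contracted curves, which never move away from any of their future points. Bounded curves of this kind have finite length in Euclidean space [12] and in every finite-dimensional normed space [13]; relaxations are studied in [14]. Our proof borrows from Zolotov [15] the idea of extracting from a long curve a configuration that cannot fit in finite dimension. Trajectories of weakly contracting systems need not be self-contracted, and ours are also perturbed. We handle this by replacing future points with approximate equilibria.

## II. Mathematical Preliminaries

Let $|\cdot|$ be a norm on $\mathbb R^n$, let $h>0$, and let $\mathcal C$ be the space of continuous functions from $[-h,0]$ to $\mathbb R^n$, with supremum norm $\|\cdot\|_\infty$. Write $x_t(s)=x(t+s)$. As in [1], consider
$$\dot x(t)=f(x(t))+g\big(x(t-\tau_1(t)),\dots,x(t-\tau_m(t))\big),\qquad x_0=\phi\in\mathcal C,\tag{2}$$
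and put $F(\xi)=f(\xi)+g(\xi,\dots,\xi)$. The following assumptions are in force throughout.

**Assumption 2.1.** The map $f$ is globally $L$-Lipschitz, and $g$ is globally $L$-Lipschitz in each argument, where $L>0$. The delays $\tau_k:[0,\infty)\to[0,h]$ are measurable.

**Assumption 2.2.** The equilibrium set $\mathcal E=F^{-1}(0)$ is nonempty.

Each $\phi\in\mathcal C$ then determines a unique solution, locally absolutely continuous on $[0,\infty)$ [16]. We identify points of $\mathcal E$ with constant functions.

**Definition 2.1.** The system (2) is *globally semistable* if every equilibrium is Lyapunov stable in $\mathcal C$ and every solution converges to an equilibrium.

Given constants $h_k\in[0,h]$, we call
$$\dot z(t)=f(z(t))+g\big(z(t-h_1),\dots,z(t-h_m)\big)\tag{3}$$
the *limiting system*, although we do not require $\tau_k(t)\to h_k$.

Distances between solutions are often measured through the signals in transit. A *realization* of (3) is a way of writing it as
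$$\dot z(t)=G\big(z(t),q_1(t-r_1),\dots,q_l(t-r_l)\big),\qquad q_k(t)=\sigma_k(z(t)),\tag{4}$$
where $l\ge0$, $0<r_k\le h$, and $G$ and $\sigma_k:\mathbb R^n\to\mathbb R^{n_k}$ are globally Lipschitz. Let $r=\max_k r_k$, with $r=0$ if $l=0$. Choose $p\in[1,\infty]$ and norms on the spaces $\mathbb R^{n_k}$, and set
$$Y=\mathbb R^n\times\prod_{k=1}^lL^p([-r_k,0],\mathbb R^{n_k}),\qquad \|(\xi,q)\|=\Big(|\xi|^p+\sum_k\int_{-r_k}^0|q_k|^p\Big)^{1/p}.$$
For $p=\infty$, the norm is the maximum of $|\xi|$ and the essential suprema of the $|q_k|$. We call the functions $q_k$ the *line contents*. Solving (4) for $t\ge0$, from an arbitrary value $z(0)$ and arbitrary initial line contents, defines a semigroup $S_t:Y\to Y$. The map $\iota(\phi)=(\phi(0),\sigma_1\circ\phi,\dots,\sigma_l\circ\phi)$ is Lipschitz from $\mathcal C$ to $Y$, and $S_t\iota(z_0)=\iota(z_t)$ along solutions of (3).

**Definition 2.2.** The system (3), with a given realization and norm, is *weakly contracting* if every $S_t$ is nonexpansive. It has *bounded turning* if there is $K\ge1$ such that
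$$\|S_ty-y\|\le K\|S_Ty-y\|\qquad\text{for all }y\in Y,\quad T\ge r,\quad 0\le t\le T.\tag{5}$$

If all $h_k=0$, we take $l=0$, so that $S_t$ is the flow of $\dot z=F(z)$ on $\mathbb R^n$. Condition (5) then says that the diameter of every arc of a trajectory is at most a fixed multiple of its chord.

**Example 2.1.** In the Euclidean plane, let $J$ be rotation by $\pi/2$ and let
$$F(\xi)=J\xi-\frac{|\xi|^2}{1+|\xi|^2}\,\xi .$$
The subtracted term is the gradient of a convex function, so the flow is nonexpansive. All solutions tend to $0$. A solution starting at radius $s$ is displaced by at least $s$ at time $\pi$, and by at most $2\pi s^3$ at time $2\pi$. Thus the system is globally semistable but does not have bounded turning. Adding coordinates with zero velocity gives the same example in $\mathbb R^n$, $n>2$, with a continuum of equilibria.

A norm is *polyhedral* if its unit ball is a polytope. We use the following known theorem; see [17], [18] and [19, Ch. 4] for polyhedral norms, and [18], [20] for $\ell^p$ norms.

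**Lemma 2.1.** *Let $X$ be a finite-dimensional real normed space that is polyhedral or is isometric to an $\ell^p$ space with $p\ne2$. There is an integer $\kappa\ge1$ such that every bounded orbit of every nonexpansive map $Q:X\to X$ converges to a periodic orbit whose period divides $\kappa$. In particular, $\|Q^{j+\kappa}\xi-Q^j\xi\|\to0$ along bounded orbits.*

We also use the usual volume bound: in a $d$-dimensional normed space, a ball of radius $R$ contains at most $(1+2R/s)^d$ points at mutual distances at least $s$.

## III. Main Results

### A. A Length Inequality for Nonexpansive Maps

In this subsection, $Y$ is any real Banach space and $P:Y\to Y$ is a nonexpansive map with two properties.

- **(H1)** There is $K\ge1$ such that $\|P^jy-y\|\le K\|P^ky-y\|$ for all $y$ and all $0\le j\le k$.
- **(H2)** For every $\eta>0$ there is a finite-dimensional subspace $E_\eta$ such that $\operatorname{dist}(Py,E_\eta)\le\eta\|Py-y\|$ for all $y$.

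Property (H2) is automatic in finite dimension. Fix
$$\beta=10^{-3},\qquad\theta=\frac{\beta}{8K},\qquad E=E_{\theta/(7K)},\qquad d=\dim E,\qquad M=\Big(1+\frac{7K}\theta\Big)^d,\qquad A=\frac{16M}\theta .$$

Let $y_0,\dots,y_N$ be any sequence in $Y$, and put $e_k=\|y_{k+1}-Py_k\|$. For an interval of integers $I=[a,b]$, let $D(I)$ be the diameter of $\{y_a,\dots,y_b\}$. For $\zeta\in Y$, define
$$\ell(I)=\sum_{k=a}^{b-1}\|y_{k+1}-y_k\|,\qquad e(I)=\sum_{k=a}^{b-1}e_k,\qquad W_\zeta(I)=\sum_{k=a}^{b-1}\big|\,\|y_{k+1}-\zeta\|-\|y_k-\zeta\|\,\big| .$$
A *weight* is any function of intervals obtained in this way, by summing nonnegative numbers attached to the steps.

The first lemma places, near any later point of the sequence, a point $\zeta$ whose distance to an earlier arc has small total variation. The bound on $\|\zeta-y_b\|$ is a discrete form of a classical comparison between resolvents and semigroups; see [21].

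**Lemma 3.1.** *Let $a<a'\le b$. Then*
$$\|y_{a'}-y_a\|\le K\|y_b-y_a\|+2K\,e[a,b].\tag{6}$$
*Moreover, with $\Delta=D[a,a']+e[a,b]$, there is $\zeta\in Y$ such that*
$$\|\zeta-y_b\|\le9\Delta,\qquad W_\zeta[a,a']\le21\Delta.\tag{7}$$

*Proof.* Nonexpansiveness gives $\|y_k-P^{k-a}y_a\|\le e[a,k]$ for $k\ge a$. Together with (H1), this proves (6).

Let $H=a'-a$ and $y'=P^{b-a}y_a$. For $0\le j\le H$,
$$\|P^jy_b-y_b\|\le\|P^jy'-y'\|+2e[a,b]\le\|P^jy_a-y_a\|+2e[a,b]\le3\Delta .$$
Let $\zeta$ be the fixed point of the strict contraction $y\mapsto(y_b+HPy)/(H+1)$, so that $P\zeta-\zeta=(\zeta-y_b)/H$. Put $R=\|\zeta-y_b\|$ and $s_j=\|P^jy_b-\zeta\|$. Then $s_0=R$, and $s_j\ge R-3\Delta$ for $j\le H$. The identity
$$P^{j+1}y_b-P\zeta=\Big(1+\frac1H\Big)(P^{j+1}y_b-\zeta)+\frac1H(y_b-P^{j+1}y_b)$$
gives $(1+1/H)s_{j+1}\le s_j+3\Delta/H$ for $j<H$. Hence $s_{j+1}\le s_j-(R-6\Delta)/H$. Summing, we obtain $R-3\Delta\le s_H\le6\Delta$, so $R\le9\Delta$.

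Finally, $\|y_{k+1}-\zeta\|\le\|y_k-\zeta\|+R/H+e_k$. The positive increments of $\|y_k-\zeta\|$ on $[a,a']$ therefore sum to at most $10\Delta$. The net change is at most $\Delta$ in absolute value, so the total variation is at most $21\Delta$. ∎

Next, we show that a very long arc contains a very long subarc that is controlled by one more distance function.

**Lemma 3.2.** *Let $\nu\ge e$ be a weight, and let $0<\varepsilon\le1/(6KA)$. Suppose that $\ell(I)>0$ and $D(I)+\nu(I)\le\varepsilon\ell(I)$. Then there are indices $a'<a''\le b$ in $I$ and a point $\zeta$ such that, with $I'=[a',a'']$ and $v=y_{a'}-y_b$:*

1. *$\ell(I')>0$ and $D(I')+\nu(I')+W_\zeta(I')\le A\varepsilon\,\ell(I')$;*
2. *$v\ne0$, $\ \nu[a',b]\le\|v\|/4$, and $\operatorname{dist}(v,E)\le\|v\|/8$;*
3. *$\|y_k-\zeta-v\|\le\|v\|/8$ for all $k\in I'$.*

*Proof.* Put $\alpha=2\varepsilon/\theta$, so that $\alpha\le1/(48KM)$.

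*Step 1: choice of a scale.* Cut $I$ into pieces, starting from the right. Given the right endpoint $b$ of a piece, let its left endpoint be the largest $a<b$ in $I$ with $\|y_a-y_b\|\le\alpha\ell[a,b]$. When no such $a$ exists, the remaining part of $I$ has length at most $D(I)/\alpha\le\ell(I)/2$. The completed pieces thus have total length at least $\ell(I)/2$. One of them, $J=[a,b]$, satisfies $\ell(J)>0$ and $\nu(J)\le2\varepsilon\ell(J)$.

Let $\rho=\alpha\ell(J)$. Then $\|y_a-y_b\|\le\rho$ and $e(J)\le\nu(J)\le\theta\rho$. By (6),
$$D(J)\le6K\rho\le\frac{\ell(J)}{8M}.\tag{8}$$
For $a<k\le b$ we have $\|Py_{k-1}-y_{k-1}\|\le7K\rho$. Hence (H2) gives
$$\operatorname{dist}(y_k,E)\le2\theta\rho,\qquad a<k\le b.\tag{9}$$

Let $c$ be the largest index in $J$ with $\ell[c,b]\ge\ell(J)/4$. By (8), every step in $J$ has length at most $\ell(J)/8$. Thus $\ell[c,b]\le\ell(J)/2$ and $\ell[a+1,c]\ge\ell(J)/4$. The maximality of $a$ gives
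$$\|y_k-y_b\|>\alpha\ell[k,b]\ge\rho/4,\qquad a<k\le c.\tag{10}$$

*Step 2: choice of the subarc.* Put $k_1=a+1$. Let $k_{i+1}$ be the first index $k\in(k_i,c]$ with $\|y_k-y_{k_i}\|>\beta\rho$, as long as there is one. For $i<j$, inequality (6) applied to $k_i<k_{i+1}\le k_j$ gives
$$\|y_{k_j}-y_{k_i}\|\ge(\beta/K-2\theta)\rho=6\theta\rho .$$
Choose a nearest point in $E$ to each $y_{k_i}$. By (8) and (9), these points have mutual distances between $2\theta\rho$ and $7K\rho$. So there are at most $M$ indices $k_i$.

Remove the steps from $k_i-1$ to $k_i$, $i\ge2$. By (8), their total length is at most $\ell(J)/8$. What remains of $[a+1,c]$ consists of at most $M$ intervals. One of them, $I'=[a',a'']$, satisfies
$$\ell(I')\ge\frac{\ell(J)}{8M},\qquad\|y_k-y_{a'}\|\le\beta\rho\quad(k\in I').$$

*Step 3: choice of $\zeta$.* Apply Lemma 3.1 to $a'<a''\le b$. Here $\Delta\le3\beta\rho$, so $\|\zeta-y_b\|\le27\beta\rho$ and $W_\zeta(I')\le63\beta\rho$. Therefore
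$$D(I')+\nu(I')+W_\zeta(I')\le66\beta\rho\le\rho\le8M\alpha\,\ell(I')=A\varepsilon\,\ell(I'),$$
which is assertion 1. By (10), $\|v\|\ge\rho/4$. Assertion 2 now follows from $\nu(J)\le\theta\rho$ and (9). For $k\in I'$,
$$\|y_k-\zeta-v\|\le\|y_k-y_{a'}\|+\|y_b-\zeta\|\le28\beta\rho\le\rho/32,$$
which gives assertion 3. ∎

**Theorem 3.1.** *Let $P$ be a nonexpansive map of a Banach space into itself satisfying (H1) and (H2). There is a constant $C$, depending only on $K$ and $d$, such that every sequence $y_0,\dots,y_N$ satisfies*
$$\sum_{k<N}\|y_{k+1}-y_k\|\le C\Big(\|y_N-y_0\|+\sum_{k<N}\|y_{k+1}-Py_k\|\Big).\tag{11}$$

*Proof.* Let $I_0=[0,N]$, $R=10^d+1$ and $\varepsilon_0=A^{-R}/(6K)$. Suppose that $\ell(I_0)>0$ and $D(I_0)+e(I_0)\le\varepsilon_0\ell(I_0)$.

Apply Lemma 3.2 a total of $R$ times. The $j$th application uses the interval $I_{j-1}$, the weight $e+\sum_{i<j}W_{\zeta_i}$, and $\varepsilon=A^{j-1}\varepsilon_0$. It produces an interval $I_j\subset I_{j-1}$, a point $\zeta_j$, and a vector $v_j=y_{a'_j}-y_{b_j}$. Assertion 1 supplies the hypothesis for the next application.

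Let $i<j$, so that $a'_j,b_j\in I_i$. Choose a linear functional $\lambda$ of norm one with $\lambda(y_{b_j}-\zeta_i)=\|y_{b_j}-\zeta_i\|$. Assertion 3 at stage $i$ gives
$$\lambda(v_i)\ge\|y_{b_j}-\zeta_i\|-\tfrac18\|v_i\|\ge\tfrac34\|v_i\|.$$
Assertion 2 at stage $j$ gives
$$\lambda(v_j)\le\|y_{a'_j}-\zeta_i\|-\|y_{b_j}-\zeta_i\|\le W_{\zeta_i}[a'_j,b_j]\le\tfrac14\|v_j\|.$$
The unit vectors $v_j/\|v_j\|$ therefore have mutual distances at least $1/2$. Each is within $1/8$ of $E$. We obtain $R$ points of $E$ of norm at most $9/8$, with mutual distances at least $1/4$. The volume bound allows only $10^d$ such points, a contradiction.

Hence $\ell(I_0)\le6KA^R\big(D(I_0)+e(I_0)\big)$. By (6), inequality (11) holds with $C=30K^2A^R$. ∎

### B. General Results for Systems with Time-Varying Delays

Following [1], we regard (2) as the limiting system with an input:
$$\dot x(t)=f(x(t))+g\big(x(t-h_1),\dots,x(t-h_m)\big)+u(t).\tag{12}$$
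Theorem 3.1 yields a finite $L^1$ gain from the input to the velocity.

**Lemma 3.3.** *Suppose that (3) is weakly contracting and has bounded turning. There is $\Gamma>0$ such that, for every locally integrable $u$, every solution of (12) with $x_0=\phi\in\mathcal C$ satisfies*
$$\int_0^T|\dot x|\le\Gamma\Big(\|\phi-x_{\rm e}\|_\infty+\int_0^T|u|\Big),\qquad T\ge0,\quad x_{\rm e}\in\mathcal E.\tag{13}$$

*Proof.* We write $c$ for constants depending only on $K$, $h$, $m$, the space $Y$, and the Lipschitz constants. Let $P=S_{2h}$. It satisfies (H1) by (5).

Let $y\in Y$ and $\omega=\|Py-y\|$, and let $z$ be the solution of (4) starting from $y$. Since $\|S_{4h}y-y\|\le2\omega$, condition (5) gives $|z(t)-z(0)|\le2K\omega$ on $[0,4h]$. For $t\ge h$ the function $z$ satisfies (3), so $|\dot z(t)-F(z(0))|\le c\omega$ on $[h,4h]$. Integration over $[h,2h]$ gives $|F(z(0))|\le c\omega$. Therefore
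$$|\dot z(t)|\le c\|Py-y\|,\qquad h\le t\le4h.\tag{14}$$
The line contents of $Py$ are thus $c\omega$-Lipschitz functions. So (H2) holds, with $E_\eta$ the space of states whose line contents are step functions on a sufficiently fine fixed grid.

To prove (13), we may set $u=0$ after time $T$. Put $y_j=\iota(x_{2jh})$, and let $z^j$ solve (3) with initial function $x_{2jh}$. By Gronwall's inequality,
$$|x(2jh+t)-z^j(t)|\le c\int_{2jh}^{2jh+t}|u|,\qquad0\le t\le3h.$$
It follows that $\sum_j\|y_{j+1}-Py_j\|\le c\int_0^T|u|$. Using also (12) and (14), we get
$$\int_{(2j+1)h}^{(2j+3)h}|\dot x|\le c\|Py_j-y_j\|+c\int_{2jh}^{(2j+3)h}|u|.\tag{15}$$

Let $B$ denote the quantity in parentheses in (13). Since $P$ fixes $\iota(x_{\rm e})$,
$$\|y_N-y_0\|\le2\|y_0-\iota(x_{\rm e})\|+\sum_{j<N}\|y_{j+1}-Py_j\|\le cB$$
for all $N$. Theorem 3.1 and the triangle inequality give $\sum_j\|Py_j-y_j\|\le cB$. Summing (15), we obtain $\int_h^\infty|\dot x|\le cB$. Gronwall's inequality for $x-x_{\rm e}$, together with (12), gives $\int_0^h|\dot x|\le cB$. ∎

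We can now prove the main theorem.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, suppose that the limiting system (3) is weakly contracting and has bounded turning. Then there is $\delta>0$ with the following property. If, for some $t_0\ge0$,*
$$|\tau_k(t)-h_k|\le\delta\qquad\text{for all }t\ge t_0\text{ and }k=1,\dots,m,\tag{16}$$
*then (2) is globally semistable. Moreover,*
$$\int_0^\infty|\dot x|\le C_0\inf_{x_{\rm e}\in\mathcal E}\|\phi-x_{\rm e}\|_\infty,\tag{17}$$
*where $C_0$ depends on the time-varying delays only through $t_0$. In particular, the conclusions hold whenever $\tau_k(t)\to h_k$ for all $k$, however slowly.*

*Proof.* Take $\delta=1/(4mL\Gamma)$. We may assume that $t_0\ge h$. A solution of (2) solves (12) with an input satisfying
$$|u(t)|\le L\sum_k|x(t-\tau_k(t))-x(t-h_k)|.$$
Gronwall's inequality gives $\|x_t-x_{\rm e}\|_\infty\le e^{(m+1)Lt}\|\phi-x_{\rm e}\|_\infty$. Thus $\int_0^{t_0}|u|\le c_0\|\phi-x_{\rm e}\|_\infty$, where $c_0=2mLt_0e^{(m+1)Lt_0}$.

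For $t\ge t_0$, the $k$th difference above is at most the integral of $|\dot x|$ over $[0,t]\cap[t-h_k-\delta,\,t-h_k+\delta]$. By Fubini's theorem, for $T\ge t_0$,
$$\int_{t_0}^T|u|\le2mL\delta\int_0^T|\dot x|=\frac1{2\Gamma}\int_0^T|\dot x|.$$
Substituting in (13) and letting $T\to\infty$ proves (17), with $C_0=2\Gamma(1+c_0)$.

Consequently $|x(t)-x_{\rm e}|\le(1+C_0)\|\phi-x_{\rm e}\|_\infty$ for all $t$, so every equilibrium is Lyapunov stable. Also, $x(t)$ has a limit $x_\infty$. The right-hand side of (2) tends to $F(x_\infty)$ and is integrable, so $F(x_\infty)=0$. ∎

**Remark 3.1.** The main theorem of [1] does not require weak contraction, but it assumes Lyapunov stability of (2) and semistability of (3). In Theorem 3.2 both are conclusions. The proof works along a single solution, so (17) also holds for state-dependent lags in $[0,h]$ whose values along that solution satisfy (16).

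Next, we show that the criterion is exact when the limiting system has no delays.

**Theorem 3.3.** *Let $F:\mathbb R^n\to\mathbb R^n$ be globally Lipschitz and have a zero, and let its flow be nonexpansive in a norm $|\cdot|$. The following are equivalent.*

*(i) The flow has bounded turning.*

*(ii) There is a globally Lipschitz function $V:\mathbb R^n\to[0,\infty)$ such that $V(z(t))+\int_0^t|\dot z|\le V(z(0))$ for every solution of $\dot z=F(z)$ and every $t\ge0$.*

*(iii) For all $m$ and all globally Lipschitz $f,g$ with $f(\xi)+g(\xi,\dots,\xi)\equiv F(\xi)$, there is $\delta>0$ such that (2) is globally semistable for all continuous delays with values in $[0,\delta]$.*

*If these conditions fail, then for every sufficiently small $\delta>0$ there are continuous periodic delays $\tau_{ij}$ with values in $[0,2\delta]$ for which*
$$\dot x_i(t)=F_i(x(t))+\sum_{j=1}^n\big[x_j(t-\tau_{ij}(t))-x_j(t-\delta)\big],\qquad i=1,\dots,n,\tag{18}$$
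*has a nonconstant periodic solution.*

*Proof.* Theorem 3.2 shows that (i) implies (iii). If (ii) holds, the length of every arc is at most its chord times the Lipschitz constant of $V$. This gives (i).

Assume (i), and define
$$V(\xi)=\sup\int_0^T\big(|\dot x|-\Gamma|\dot x-F(x)|\big)\,dt ,$$
where the supremum is over $T\ge0$ and absolutely continuous paths with $x(0)=\xi$. Lemma 3.3 gives $0\le V(\xi)\le\Gamma|\xi-x_{\rm e}|$. Precede a path by the segment from $\xi'$ to $\xi$, traversed in a time tending to zero. This shows that $V(\xi')\ge V(\xi)-\Gamma|\xi-\xi'|$, so $V$ is Lipschitz. Preceding a path by an arc of a trajectory gives the inequality in (ii).

It remains to prove the last assertion when (i) fails. Since (18) has the form (2) with fixed $f$ and $g$, this also shows that (iii) implies (i).

*Step 1: closing a loop.* Let $0<\varepsilon\le1$. Since (i) fails, there is a trajectory $z$ on an interval $[0,T]$ such that
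$$D:=\max_{0\le t\le T}|z(t)-z(0)|>0,\qquad|z(T)-z(0)|\le\gamma:=\frac{D}{6+4/\varepsilon}.$$
Let $B$ bound $|F|$ on the closed $2\gamma$-neighborhood of this arc. Choose a continuous $\chi:[0,T]\to[0,1]$ that vanishes at both endpoints and satisfies $B\int_0^T(1-\chi)\le\gamma$. Consider
$$\dot x=F(x)+u,\qquad u=\frac{\varepsilon\chi(t)|F(x)|}{2\gamma}\,\big(z(t)-x\big),\qquad|x(0)-z(0)|\le2\gamma.\tag{19}$$

If $\lambda$ is a functional of norm one with $\lambda(\xi-\xi')=|\xi-\xi'|$, then nonexpansiveness gives $\lambda(F(\xi)-F(\xi'))\le0$. Hence, almost everywhere,
$$\frac{d}{dt}|x-z|\le-\frac{\varepsilon\chi|F(x)|}{2\gamma}\,|x-z|.$$
Thus $|x-z|\le2\gamma$ on $[0,T]$, and so $|u|\le\varepsilon|F(x)|$ and $|\dot x|\le2|F(x)|$. The path $x$ has length at least $D-4\gamma$. Therefore
$$\int_0^T\chi|F(x)|\ge\frac D2-3\gamma=\frac{2\gamma}\varepsilon .$$
It follows that $|x(T)-z(T)|\le2\gamma e^{-1}\le\gamma$, whence $|x(T)-z(0)|\le2\gamma$.

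By Brouwer's theorem, (19) has a solution with $x(T)=x(0)$. It is nonconstant because $D>4\gamma$. Extend $x$ and $u$ periodically to $\mathbb R$. Then $u$ is continuous and $x$ is continuously differentiable. Also, $v(t):=F(x(t))$ never vanishes, because zeros of $F$ are constant solutions of the equation in (19) and solutions are unique.

*Step 2: producing $u$ by delays.* Let $L_F$ be a Lipschitz constant for $F$, and let $|\cdot|_2$ be the Euclidean norm. We have $|\dot v|\le2L_F|v|$ almost everywhere, and $|\dot x-v|\le\varepsilon|v|$. Choose $\delta$ small, and then $\varepsilon$ small in terms of $\delta$, with thresholds depending only on $L_F$ and the norm. Then, for all $i,j$ and $|s-t|\le2\delta$,
$$|\dot x_j(s)-v_j(t)|\le\frac{|v(t)|_2}{2\sqrt n},\qquad|u_i(t)|\le\frac\delta4|v(t)|_2 .$$
Let $\hat v=v/|v|_2$, and for $|s|\le\delta$ put
$$\Phi_t(s)=\sum_j\big[x_j(t-\delta+s\hat v_j(t))-x_j(t-\delta)\big].$$
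Then $\Phi_t(0)=0$ and $\Phi_t'(s)\ge|v(t)|_2/2$. The equation $\Phi_t(s)=u_i(t)$ therefore has a unique solution $s_i(t)\in[-\delta/2,\delta/2]$, which is continuous and periodic in $t$. With $\tau_{ij}=\delta-s_i\hat v_j$, the function $x$ solves (18). ∎

### C. Specialization to Non-Euclidean Norms and Networks

We now verify bounded turning for four classes of limiting systems. For a polyhedral norm, let $\Lambda$ be the set of functionals defining the facets of the unit ball, so that $|\xi|=\max_{\lambda\in\Lambda}\lambda(\xi)$. Call $\lambda\in\Lambda$ *active* at $\xi$ if $\lambda(\xi)=|\xi|$. All maps below are globally Lipschitz, and there is no smallness condition on the delays $r_k$.

**(a) Delay-free systems.** The limiting system is $\dot z=F(z)$, and its flow is nonexpansive in a polyhedral norm or in an $\ell^p$ norm with $p\ne2$.

**(b) Consensus-type networks.** The norm is polyhedral, the limiting system is $\dot z=G(z(t),z(t-r_1),\dots,z(t-r_l))$, and
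$$\lambda\big(G(\xi,q)-G(\xi',q')\big)\le0$$
whenever $\lambda$ is active at $\xi-\xi'$ and $\max_k|q_k-q_k'|\le|\xi-\xi'|$. We use the realization with $\sigma_k=\mathrm{id}$ and $p=\infty$.

**(c) Compartmental-type networks.** The norm is polyhedral, the limiting system is $\dot z=\sigma_0(z(t))+\sum_{k=1}^l\sigma_k(z(t-r_k))$, and
$$\lambda\big(\sigma_0(\xi)-\sigma_0(\xi')\big)+\sum_{k=1}^l|\sigma_k(\xi)-\sigma_k(\xi')|\le0$$
whenever $\lambda$ is active at $\xi-\xi'$. We use the realization with $G(\xi,q)=\sigma_0(\xi)+\sum_kq_k$ and $p=1$.

**(d) Fixed point networks.** The limiting system is $\dot z_i=-z_i(t)+\sigma_i(z(t-r_i))$, $i=1,\dots,n$, where $r_i\ge0$ and $(\sigma_1,\dots,\sigma_n)$ is nonexpansive in $\ell^p$, with $1<p<\infty$ and $p\ne2$. We use this $p$ and the scalar lines $q_i=\sigma_i(z)$, omitting those of length zero.

For two solutions of (4), let $w$ be the difference of their $z$-components, let $v_k$ be the differences of their signals $q_k$, and let $\Delta(t)$ be their distance in $Y$ at time $t$.

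**Lemma 3.4.** *In cases (b), (c) and (d), the limiting system is weakly contracting. There is a constant $c$, depending only on the norm, $l$ and the Lipschitz constants, such that the following hold for almost every $t\ge0$.*

- *In case (b), for each $\lambda\in\Lambda$, the function $\gamma=\Delta(0)-\lambda(w)\ge0$ satisfies $\dot\gamma\ge-c\gamma$.*
- *In case (c), for each $\lambda\in\Lambda$, the function $\gamma=|w|-\lambda(w)\ge0$ satisfies $\dot\gamma\ge\dot\Delta-c\gamma$.*
- *In case (d), $\frac{d}{dt}\Delta^p\le-\sum_iB(w_i,\dot w_i)$, where $B(a,b)=|a+b|^p-|a|^p-p\operatorname{sgn}(a)|a|^{p-1}b$.*

*Proof.* Consider first a polyhedral norm. Almost everywhere, $\frac d{dt}|w|=\lambda(\dot w)$ for every $\lambda$ active at $w$. For each $\lambda\in\Lambda$, a large multiple $b_\lambda$ of a relative interior point of its facet satisfies
$$\lambda(b_\lambda)\ge1,\qquad\lambda(b_\lambda)\ge\lambda'(b_\lambda)+1\quad(\lambda'\in\Lambda\setminus\{\lambda\}).$$
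If $\mu\ge|w|$, it follows that $\lambda$ is active at $\tilde w=w+(\mu-\lambda(w))b_\lambda$ and that $|\tilde w|\ge\mu$.

In case (b), the function $\mu(t)=\max\{\Delta(0),\max_{[0,t]}|w|\}$ is locally absolutely continuous. Its derivative vanishes where $|w|<\mu$. Almost everywhere on the set where $|w|=\mu$, the hypothesis gives $\dot\mu=\frac d{dt}|w|\le0$. Hence $\Delta(t)\le\mu(t)=\Delta(0)$. Now apply the hypothesis with the current value of the first solution shifted by $\tilde w-w$, taking $\mu=\Delta(0)$. Lipschitz continuity of $G$ gives $\lambda(\dot w)\le c\gamma$.

In case (c), the same shift with $\mu=|w|$ gives
$$\lambda(\dot w)+\sum_k\big(|v_k(t)|-|v_k(t-r_k)|\big)\le c\gamma .$$
Since $\Delta=|w|+\sum_k\int_{t-r_k}^t|v_k|$, the left side equals $\dot\Delta-\dot\gamma$. This is the asserted inequality. Taking $\lambda$ active gives $\dot\Delta\le0$.

In case (d), we have $w_i+\dot w_i=v_i(t-r_i)$, and so
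$$\frac d{dt}\Big(|w_i|^p+\int_{t-r_i}^t|v_i|^p\Big)=|v_i(t)|^p-|w_i(t)|^p-B(w_i,\dot w_i).$$
Sum over $i$ and use $\sum_i|v_i(t)|^p\le\sum_i|w_i(t)|^p$. Since $B\ge0$ by convexity, weak contraction follows. ∎

**Theorem 3.4.** *In each of the cases (a)–(d), the limiting system has bounded turning. In case (a), $K$ depends only on the norm. In the other cases it depends only on the norm, the delays $r_k$ and the Lipschitz constants.*

*Proof.* If $r=0$, cases (b)–(d) reduce to (a), so in those cases assume $r>0$.

Suppose that the assertion fails. Then there is a sequence of systems of the given class with the same data, together with states $y$ and times $T\ge r$, such that
$$\sup_{0\le t\le T}\|S_ty-y\|=1,\qquad\varepsilon:=\|S_Ty-y\|\to0.$$
Here we have dilated the state space, which preserves the class and the Lipschitz constants. We suppress the index of the sequence.

By nonexpansiveness, $\|S_{t+T}y-S_ty\|\le\varepsilon$ for all $t\ge0$, and $\|S_{t+s}y-S_ty\|$ is nonincreasing in $t$. Hence, for integers $N\ge1$, $0\le t\le NT$ and $s\ge0$,
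$$\|S_ty-y\|\le1+N\varepsilon,\qquad\|S_{t+s}y-S_ty\|\ge\|S_sy-y\|-2N\varepsilon.\tag{20}$$

*Step 1: the loops are slow.* In cases (b)–(d), we claim that
$$\sup_{0\le s\le r}\|S_sy-y\|\to0.\tag{21}$$
Let $z$ be the solution starting from $y$. Apply Lemma 3.4 to the solutions starting from $S_sy$ and $y$, so that $w(t)=z(t+s)-z(t)$ and $\Delta(0)=\|S_sy-y\|\le1$. Fix $N\ge2$ and put $t_1=Nr$. Below, $o(1)$ tends to zero along the sequence for fixed $N$, uniformly in $s\in[0,r]$.

By (20), $\Delta(0)-\Delta(t_1)=o(1)$, and eventually $|z(t)-z(0)|\le2$ on $[0,t_1+r]$. Therefore
$$\Big|\int_0^tw\Big|=\Big|\int_0^s\big(z(t+s')-z(s')\big)\,ds'\Big|\le4r,\qquad0\le t\le t_1.\tag{22}$$

In case (b), choose $t'\in[t_1-r,t_1]$ and $\lambda\in\Lambda$ with $\lambda(w(t'))\ge\Delta(t_1)$. Then $\gamma(t')=o(1)$. Since $e^{ct}\gamma(t)$ is nondecreasing, $\gamma=o(1)$ uniformly on $[0,t_1-r]$. Integrating and using (22), we get $(N-1)r\Delta(0)\le4r+o(1)$.

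In case (c), choose $\lambda$ active at $w(t_1)$. Then $\gamma(t_1)=0$, and Lemma 3.4 gives
$$\gamma(t)\le e^{ct_1}\big(\Delta(0)-\Delta(t_1)\big)=o(1),\qquad 0\le t\le t_1.$$
By (22), $\int_0^{t_1}|w|\le4r+o(1)$. For $t\ge r$ we have $\Delta(t)\le|w(t)|+c'\int_{t-r}^t|w|$, where $c'$ is the sum of the Lipschitz constants of $\sigma_1,\dots,\sigma_l$. Integration over $[r,t_1]$ gives $(N-1)r\Delta(t_1)\le4r(1+c'r)+o(1)$.

In case (d), Lemma 3.4 gives $\int_r^{t_1}\sum_iB(w_i,\dot w_i)=o(1)$. On $[r,t_1]$ we have $|w_i|\le1$ and $|\dot w_i|\le2$. The function $B(a,b)$ is continuous, and it is positive for $b\ne0$. Hence $\int_r^{t_1}|\dot w|=o(1)$. With (22), this gives $|w|\le8/(N-1)+o(1)$ on $[r,t_1]$. So $\Delta(t_1)\le8(1+r)^{1/p}/(N-1)+o(1)$.

In every case, $\Delta(0)\le c''/(N-1)+o(1)$ with $c''$ independent of $N$. Since $N$ is arbitrary, (21) follows.

*Step 2: reduction to finite dimension.* Let $X\subset Y$ be the subspace of states with constant line contents. Let $\Pi:Y\to X$ replace each line content by its mean. By Jensen's inequality, $\Pi$ is a projection of norm one. The space $X$ is polyhedral or isometric to an $\ell^p$ space with $p\ne2$. Moreover,
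$$\sup_{t\ge0}\|S_ty-\Pi S_ty\|\to0.\tag{23}$$
In case (a) this is trivial, since $X=Y$. In the other cases, (21) and nonexpansiveness show that $z$ varies by $o(1)$ on $[t,t+r]$, uniformly in $t\ge0$. Thus $S_{t+r}y$ is within $o(1)$ of $X$, and so is $S_ty$.

*Step 3: contradiction.* Let $\kappa$ be given by Lemma 2.1 for $X$. Choose $t^*\in[0,T]$ with $\|S_{t^*}y-y\|\ge1/2$, and define
$$Q(a)=\Pi S_{t^*/\kappa}(\Pi y+a)-\Pi y,\qquad a\in X.$$
These maps are nonexpansive. By (23) and induction on $j$,
$$\|\Pi y+Q^j(0)-S_{jt^*/\kappa}\,y\|\to0\qquad\text{for each fixed }j.$$
In particular, $Q(0)$ is bounded. By the Arzelà–Ascoli theorem, a subsequence of the maps $Q$ converges locally uniformly to a nonexpansive map $Q_*:X\to X$. By (20),
$$\|Q_*^j(0)\|\le1,\qquad\|Q_*^{j+\kappa}(0)-Q_*^j(0)\|\ge\tfrac12\qquad\text{for all }j.$$
This contradicts Lemma 2.1. ∎

**Corollary 3.1.** *Under Assumptions 2.1 and 2.2, let the limiting system belong to one of the classes (a)–(d). There is $\delta>0$ such that (2) is globally semistable and satisfies (17) for all delays obeying (16).*

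*Proof.* Combine Lemma 3.4 with Theorems 3.4 and 3.2. ∎

**Corollary 3.2.** *Let $n\ge2$ and $1\le p\le\infty$. Consider the globally Lipschitz, globally semistable systems $\dot z=F(z)$ on $\mathbb R^n$ whose flows are nonexpansive in $\ell^p$. All of them have property (iii) of Theorem 3.3 if and only if $p\ne2$.*

*Proof.* For $p\ne2$, use Corollary 3.1. For $p=2$, apply Theorem 3.3 to Example 2.1. ∎

**Remark 3.2.** In case (a), apply Theorem 3.1 to $P=S_s$ and let $s\to0$. This gives $\int_0^\infty|\dot z|\le C\operatorname{dist}(z(0),\mathcal E)$, with $C$ depending only on the norm. The speed is nonincreasing along a nonexpansive flow. Hence $|\dot z(t)|\le C\operatorname{dist}(z(0),\mathcal E)/t$ and $t|\dot z(t)|\to0$, however degenerate the equilibria are.

**Example 3.1.** Consider the protocol (1), where each $\psi_{ij}$ is nondecreasing, is globally Lipschitz, and vanishes at $0$. Take arbitrary limiting delays $h_{ij}$ for $\tau_{ij}$, and limiting delay $0$ for $\theta_{ij}$. By monotonicity of the couplings, the limiting system is of class (b) for the maximum norm. Thus (1) is globally semistable whenever the delays are bounded and all $|\tau_{ij}(t)-h_{ij}|$ and $\theta_{ij}(t)$ are eventually small enough. No symmetry, connectivity, or lower bound on the slopes is needed. If the couplings that vanish only at $0$ form a strongly connected graph, then the equilibria are the consensus states, and every solution reaches consensus.

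**Example 3.2.** Let $\sigma_0,\dots,\sigma_l:\mathbb R^n\to\mathbb R^n$ have bounded continuous derivatives. Suppose that, at every point and for every $j$,
$$\partial_j\sigma_{0,j}+\sum_{i\ne j}|\partial_j\sigma_{0,i}|+\sum_{k=1}^l\sum_i|\partial_j\sigma_{k,i}|\le0 .$$
Integration along segments shows that (c) holds for the $\ell^1$ norm. If $\sum_{k=0}^l\sigma_k$ has a zero, then
$$\dot x(t)=\sum_{k=0}^l\sigma_k\big(x(t-\tau_k(t))\big)$$
is globally semistable for all bounded measurable delays such that $\tau_0(t)\to0$ and $\tau_1(t),\dots,\tau_l(t)$ converge. This covers the two-agent nonlinear network of [1]. It also allows inhibitory couplings, dead zones and delayed outflows.

## IV. Conclusion

For globally Lipschitz systems with an equilibrium and a weakly contracting limiting system, bounded turning implies global semistability under all bounded delays that are eventually close to the limiting ones. No prior stability information about the time-varying system is needed. The condition is necessary and sufficient for delay-free limiting systems in the sense of Theorem 3.3, and it holds automatically in the non-Euclidean classes (a)–(d).

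We have not proved necessity when the limiting delays are positive. The margin supplied by the proof deteriorates rapidly with the dimension, and the constant in Theorem 3.4 is obtained by compactness. Finding margins of practical size remains open.
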